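\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}
\def\epsilon{\varepsilon}
\def\phi{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\nn}{\mathfrak n}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newenvironment{proof}
 {\begin{trivlist}\item[{\bf Proof.}]}{{\hfill $\square$}\end{trivlist}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title{\LARGE\bf Generic mixed saddle points in complete metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum games on complete metric spaces, played in mixed strategies, with a bounded payoff $f(x,y)$ that is upper semicontinuous in $x$ and lower semicontinuous in $y$. We prove that every closed subgame becomes well-posed after a generic bounded continuous perturbation $k(x)+r(y)$ if and only if $f$ contains no asymptotic copy of Wald's larger number game along sequences without cluster points. The same condition is necessary and sufficient for all closed subgames to have a value. For uniformly continuous $f$ satisfying it, we describe the generic saddle point in terms of the local rank of $f$. In particular, if $f$ is analytic on the unit square and is not a finite sum of products $a(x)b(y)$, then the generic optimal strategies are unique, atomless and supported on Cantor sets.
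\end{abstract}

\section{Introduction}

A generic variational principle asserts that most perturbations of a problem, in the sense of Baire category, have a unique and stable solution. For minimization such principles were proved by \v Coban, Kenderov and Revalski~\cite{CKR} and by Deville, Godefroy and Zizler~\cite{DGZ}. For supinf problems, where one of the players moves first, they are due to Kenderov and Lucchetti~\cite{KL} and, recently, to Gaumont, Kamburova and Revalski~\cite{GKR}.

\smallskip

In 2023 Kamburova, Marinov and Zlateva~\cite{KMZ} studied saddle points of $f(x,y)+k(x)+r(y)$, where $k$ and $r$ are bounded continuous perturbations. They obtained a dense principle for functions of the form $f_1(x)+f_2(y)$. It cannot hold for general $f$, since no small perturbation of the matching pennies game has a saddle point. The usual remedy is to allow mixed strategies, and this raises two questions. For which $f$ does a dense or generic principle then hold? What does the generic saddle point look like?

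\smallskip

The first question involves the minimax equality. It holds under compactness assumptions (Fan~\cite{Fan}, Mertens~\cite{Mertens}) and under iterated limit conditions (Young~\cite{Young}, Simons~\cite{Simons}). It fails in Wald's game~\cite{Wald}, which is won by the player who names the larger integer. Holzman~\cite{Holzman}, extending~\cite{HLM}, showed that a win-lose game with no topology has a value together with all its subgames exactly when it does not contain Wald's game. The second question goes back to the early work on games on the square. Payoffs of finite rank have finitely supported solutions, see~\cite{DKS,SOP}, while Gross~\cite{Gross} constructed a rational payoff whose only solution is the Cantor distribution.

\smallskip

We work with bounded payoffs on complete metric spaces, under the semicontinuity assumptions of~\cite{KMZ}. Theorem~\ref{minimax} computes the supremum of the duality gaps of all closed subgames from iterated limits along sequences \emph{without cluster points}. Discarding all other sequences is the new feature, and it puts compactness and the iterated limit conditions under one necessary and sufficient criterion. Theorem~\ref{vp} is a variational principle for mixed saddle points. With its help we show that the same criterion is equivalent to the dense principle, and to generic well-posedness, on all closed subgames (Theorem~\ref{equiv}).

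In the last section we answer the second question for uniformly continuous payoffs. A generic optimal strategy consists of finitely many atoms and of an atomless part on a Cantor set, and the local rank of $f$ decides which parts are present (Theorem~\ref{structure}). If $f$ has finite rank on no open rectangle, then the behaviour found by Gross is the typical one, and the generic saddle point has every generic property of a pair of compactly supported measures (Theorem~\ref{universal}). For $C^2$ payoffs on closed manifolds this remains true for perturbations of any order of smoothness $s<2$, and it is false for $s=2$.

\section{Characterization of games having a value}

Throughout, $X$ and $Y$ are nonempty complete metric spaces. Both metrics are denoted by $d$, and we may assume that $d\le1$. We write $C(X)$ for the Banach space of bounded continuous functions and $P(X)$ for the set of Radon probability measures on $X$. Weak convergence in $P(X)$ is given by the complete metric
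\[\rho(\mu,\mu'):=\sup\Big\{\int\phi\,d(\mu-\mu'):\ \phi\mbox{ is $1$-Lipschitz}\Big\},\]
and $P(K)$ is compact when $K$ is compact, see~\cite[Chapter 8]{Bog}. A property is \emph{generic} if it holds on a residual set.

A \emph{payoff} is a bounded function $f:X\times Y\to\R$ such that all $f(\cdot,y)$ are upper semicontinuous and all $f(x,\cdot)$ are lower semicontinuous. It is a Borel function, being the pointwise limit of the lower semicontinuous functions $\sup_{x'}\{f(x',y)-nd(x,x')\}$. Radon measures have separable supports, so Fubini's theorem applies. We denote integrals of $f$ by $f(\mu,y)$, $f(x,\nu)$ and $f(\mu,\nu)$. By Fatou's lemma $f(\cdot,\nu)$ is upper and $f(\mu,\cdot)$ is lower semicontinuous. Put
\[v_f(\mu):=\inf_{y\in Y}f(\mu,y),\qquad w_f(\nu):=\sup_{x\in X}f(x,\nu),\]
\[V_f:=\sup_{P(X)}v_f,\qquad W_f:=\inf_{P(Y)}w_f,\qquad \Delta_f:=W_f-V_f\ge0 .\]
The function $v_f$ is upper and $w_f$ is lower semicontinuous. Each of $v_f,w_f,V_f,W_f$ is $1$-Lipschitz in $f$ for the supremum norm. The game \emph{has a value} if $\Delta_f=0$. A \emph{closed subgame} is the restriction of $f$ to a product $A\times B$ of nonempty closed sets. For $k\in C(X)$ and $r\in C(Y)$ we abbreviate $f(x,y)+k(x)+r(y)$ to $f+k+r$.

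If $f$ is uniformly continuous, then for every $\epsilon>0$ there is $N$ such that
\begin{equation}\label{uc}
|f(x,y)-f(x',y')|\le\epsilon+Nd(x,x')+Nd(y,y')\quad\mbox{for all }x,x',y,y'.
\end{equation}

\begin{defi}
We denote by $\omega(f)$ the supremum of $0$ and of all differences
\begin{equation}\label{wald}
\lim_j\lim_i f(x_i,y_j)-\lim_i\lim_j f(x_i,y_j),
\end{equation}
where $\{x_i\}\subset X$ and $\{y_j\}\subset Y$ are sequences without cluster points for which all these limits exist.
\end{defi}

A positive difference in \eqref{wald} means that, asymptotically, each player gains by having the larger index, as in Wald's game. Passing to a closed subgame does not increase $\omega$. Taking subsequences along which $k$ and $r$ converge shows that $\omega(f+k+r)=\omega(f)$.

\begin{theo}\label{minimax}
For every payoff $f$,
\[\omega(f)=\sup\{\Delta_g:\ g\mbox{ is a closed subgame of }f\}.\]
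If $f$ is uniformly continuous, then also
\[\omega(f)=\sup\{\Delta_{f+k+r}:\ k\in C(X),\ r\in C(Y)\}.\]
\end{theo}

\begin{proof}
Take sequences as in \eqref{wald}, call the first iterated limit $a$ and the second $b$, and let $\epsilon>0$. After dropping finitely many terms, $\lim_if(x_i,y_j)\ge a-\epsilon$ for all $j$ and $\lim_jf(x_i,y_j)\le b+\epsilon$ for all $i$. The sets $A:=\{x_i\}$ and $B:=\{y_j\}$ are closed. By dominated convergence, the restriction $g$ of $f$ to $A\times B$ has $W_g\ge a-\epsilon$ and $V_g\le b+\epsilon$. If \eqref{uc} holds, consider instead $g:=f-Nd(x,A)+Nd(y,B)$ on $X\times Y$. Then $\liminf_ig(x_i,y)\ge a-2\epsilon$ for every $y\in Y$, so $W_g\ge a-2\epsilon$ by Fatou's lemma. Likewise $V_g\le b+2\epsilon$. Hence both suprema are at least $\omega(f)$.

It remains to prove that $\Delta_f\le\omega(f)$ for every payoff. Suppose that $\Delta_f>0$. We take optimal finitely additive strategies and split off the parts that escape from the spaces, in the spirit of the Yosida--Hewitt decomposition.

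\smallskip

\emph{Step 1: the escaping parts.} In $\ell_\infty(X)$ the convex set $\{f(\cdot,\nu):\nu\in P(Y)\}$ misses the open convex set $\{\phi:\sup\phi<W_f\}$. A separating functional is positive. After normalization it is given by a Radon probability measure $m$ on the compact space $\mathcal U$ of ultrafilters on the set $X$, and
\[\int_{\mathcal U}\lim_\xi f(\cdot,\nu)\,dm(\xi)\ge W_f\quad\mbox{for all }\nu\in P(Y).\]
Let $\mathcal C\subset\mathcal U$ consist of the ultrafilters which contain sets of arbitrarily small diameter. It is a $G_\delta$ set. By completeness each $\xi\in\mathcal C$ converges to a point $\pi(\xi)\in X$, and $\pi:\mathcal C\to X$ is continuous. Let $\mu_0$ be the image of $m|_{\mathcal C}$ under $\pi$. It is a Radon measure on $X$. Let $\mm:=m|_{\mathcal U\setminus\mathcal C}$, viewed also as a functional on $\ell_\infty(X)$.

For upper semicontinuous $\phi$ and $\xi\in\mathcal C$ we have $\lim_\xi\phi\le\phi(\pi(\xi))$. Therefore, for every finite positive Radon measure $\nu$ on $Y$,
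\begin{equation}\label{opt1}
f(\mu_0,\nu)+\mm(f(\cdot,\nu))\ge W_f\,\nu(Y).
\end{equation}
The same construction for the second player gives $\nu_0$ and $\nn$ such that, for every finite positive Radon measure $\mu$ on $X$,
\begin{equation}\label{opt2}
f(\mu,\nu_0)+\nn(f(\mu,\cdot))\le V_f\,\mu(X).
\end{equation}

Put $p:=\mm(1)=1-\mu_0(X)$, $q:=\nn(1)=1-\nu_0(Y)$, and
\[\alpha(y):=\mm(f(\cdot,y)),\qquad\beta(x):=\nn(f(x,\cdot)).\]
For Dirac measures \eqref{opt1} and \eqref{opt2} give $\alpha\ge W_f-f(\mu_0,\cdot)$ and $\beta\le V_f-f(\cdot,\nu_0)$. Apply $\nn$ and $\mm$ to these inequalities, and then use \eqref{opt2} for $\mu_0$ and \eqref{opt1} for $\nu_0$. This yields
\[\nn(\alpha)\ge qW_f-(1-p)V_f+f(\mu_0,\nu_0),\]
\[\mm(\beta)\le pV_f-(1-q)W_f+f(\mu_0,\nu_0).\]
Thus the escaping parts account for the whole gap:
\begin{equation}\label{defect}
\nn(\alpha)-\mm(\beta)\ge\Delta_f .
\end{equation}

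\emph{Step 2: a countable reduction.} For countable sets $X_0\subset X$ and $Y_0\subset Y$ let
\[\Phi:=\{\beta\}\cup\{f(\cdot,y):y\in Y_0\}\cup\{d(\cdot,x):x\in X_0\},\]
\[\Psi:=\{\alpha\}\cup\{f(x,\cdot):x\in X_0\}\cup\{d(\cdot,y):y\in Y_0\},\]
and let $e$ denote both evaluation maps $X\to\R^\Phi$ and $Y\to\R^\Psi$. We can choose the sets so that $e(X_0)$ is dense in $e(X)$ and $e(Y_0)$ is dense in $e(Y)$. Indeed, $\R^\Phi$ and $\R^\Psi$ are separable and metrizable, so any countable sets can be enlarged to have this property for the current families $\Phi,\Psi$. Repeat this countably many times and take unions. This suffices because a basic open set involves only finitely many coordinates.

The closures $\hat X$ of $e(X)$ and $\hat Y$ of $e(Y)$ are compact and metrizable. We write $\xi(\phi)$ for the coordinate of $\xi\in\hat X$ at $\phi\in\Phi$. Let $\hat\mm$ be the image of $\mm$ under the continuous extension $\mathcal U\to\hat X$ of $e$. Then $\int\xi(\phi)\,d\hat\mm(\xi)=\mm(\phi)$ for $\phi\in\Phi$. An ultrafilter outside $\mathcal C$ contains no ball of some fixed positive radius. Hence $\hat\mm$ is concentrated on the Borel set
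\[X^*:=\{\xi\in\hat X:\ \inf_{x\in X_0}\xi(d(\cdot,x))>0\}.\]
If $x_i\in X_0$ and $e(x_i)\to\xi\in X^*$, then $\inf_j\lim_id(x_i,x_j)>0$. So $\{x_i\}$ has no Cauchy subsequence, and hence no cluster point. Define $\hat\nn$ and $Y^*$ in the same way.

\smallskip

\emph{Step 3: the sequences.} On $\hat X\times\hat Y$ put
\[u(\xi,\eta):=\limsup_{y\in Y_0,\ e(y)\to\eta}\xi(f(\cdot,y)),\qquad
l(\xi,\eta):=\liminf_{x\in X_0,\ e(x)\to\xi}\eta(f(x,\cdot)),\]
where $e(y)=\eta$ and $e(x)=\xi$ are allowed. Fix a metric on $\hat Y$. The supremum of $\xi(f(\cdot,y))$ over those $y\in Y_0$ for which $e(y)$ is at distance less than $1/n$ from $\eta$ is lower semicontinuous in $(\xi,\eta)$, and it decreases to $u$. So $u$, and similarly $l$, is a bounded Borel function.

Given $\eta$, choose $y_j\in Y_0$ with $e(y_j)\to\eta$. By Fatou's lemma,
\[\int u(\xi,\eta)\,d\hat\mm(\xi)\ge\limsup_j\int\xi(f(\cdot,y_j))\,d\hat\mm(\xi)=\lim_j\alpha(y_j)=\eta(\alpha).\]
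Hence $\iint u\,d\hat\mm\,d\hat\nn\ge\nn(\alpha)$. Symmetrically, $\iint l\,d\hat\nn\,d\hat\mm\le\mm(\beta)$. The product measure has mass $pq\le1$. By Fubini's theorem and \eqref{defect}, there is $(\xi,\eta)\in X^*\times Y^*$ with $u(\xi,\eta)-l(\xi,\eta)\ge\Delta_f$.

Choose $y_j\in Y_0$ with $e(y_j)\to\eta$ and $\xi(f(\cdot,y_j))\to u(\xi,\eta)$. Choose $x_i\in X_0$ with $e(x_i)\to\xi$ and $\eta(f(x_i,\cdot))\to l(\xi,\eta)$. These sequences have no cluster points, and for them \eqref{wald} equals $u(\xi,\eta)-l(\xi,\eta)$.
\end{proof}

\begin{rem}\rm
We have $\omega(f)=0$ if one of the spaces is compact, and also if iterated limits of $f$ always commute. A further case is that of closed subsets of Euclidean spaces, when $f(x,y)$ has a limit as $\min\{|x|,|y|\}\to\infty$.

Theorem~\ref{minimax} does not extend to all completely regular spaces. Let $X=[0,\omega_1)$ with the order topology, let $Y$ be the same set with the discrete topology, and let $f$ be the indicator of $\{x>y\}$. Then $f$ is continuous and every sequence in $X$ has a cluster point. But Radon measures on these spaces have countable supports, so $\Delta_f=1$.
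\end{rem}

\section{Variational principle for mixed saddle points}

A pair $(\mu,\nu)\in P(X)\times P(Y)$ is a \emph{saddle point} of $f$ if $v_f(\mu)=w_f(\nu)$. Equivalently, $f(\cdot,\nu)$ attains its maximum at every point of $\supp\mu$, and $f(\mu,\cdot)$ attains its minimum at every point of $\supp\nu$.

In~\cite[Theorem 3.5]{KMZ} an approximate pure saddle point is made exact by a small perturbation. Applied on $P(X)\times P(Y)$, that result gives perturbations which are nonlinear in $\mu$ and $\nu$, so they do not come from a game on $X\times Y$. To obtain perturbations of the payoff itself we have to move the pair. The first step below is the truncation used for well-supported equilibria of finite games, see~\cite{DGP}.

\begin{theo}\label{vp}
Let $f$ be a payoff with $\|f\|_\infty\le1$, let $0<\epsilon<1$, and let $w_f(\nu)-v_f(\mu)<\epsilon^2$. Then there are compactly supported $\bar\mu\in P(X)$ and $\bar\nu\in P(Y)$, within $2\epsilon$ of $\mu$ and $\nu$ in the variation norm, and $k\in C(X)$, $r\in C(Y)$ with $\|k\|_\infty,\|r\|_\infty\le5\epsilon$, such that $(\bar\mu,\bar\nu)$ is a saddle point of $f+k+r$.
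\end{theo}

\begin{proof}
The function $w_f(\nu)-f(\cdot,\nu)$ is nonnegative and its $\mu$-integral is less than $\epsilon^2$. So there is a compact set $K_0$ with $\mu(K_0)>1-\epsilon$ on which $f(\cdot,\nu)\ge w_f(\nu)-\epsilon$. Similarly, there is a compact set $L_0$ with $\nu(L_0)>1-\epsilon$ on which $f(\mu,\cdot)\le v_f(\mu)+\epsilon$.

By Lusin's theorem choose inductively compact sets $K_{n+1}\subset K_n$ and $L_{n+1}\subset L_n$ of measure greater than $1-\epsilon$, such that the restrictions of $f(\cdot,\nu|_{L_n})$ to $K_{n+1}$ and of $f(\mu|_{K_n},\cdot)$ to $L_{n+1}$ are continuous. Let $K:=\bigcap K_n$ and $L:=\bigcap L_n$. Let $\bar\mu$ and $\bar\nu$ be the normalized restrictions of $\mu$ to $K$ and of $\nu$ to $L$. They are within $2\epsilon$ of $\mu$ and $\nu$.

Put $\phi:=f(\cdot,\bar\nu)$ and $c:=\sup\phi$. Since $\nu|_{L_n}\to\nu|_L$ in variation, $\phi|_K$ is a uniform limit of continuous functions. Since $|\phi-f(\cdot,\nu)|\le2\epsilon$, we have $\phi\ge c-5\epsilon$ on $K$. The function $\phi_1:=\max\{\phi,c-5\epsilon\}$ is upper semicontinuous. The function $\phi_2$ equal to $\phi$ on $K$ and to $c$ elsewhere is lower semicontinuous, and $\phi_1\le\phi_2$. By Hahn's insertion theorem there is a continuous $\psi$ with $\phi_1\le\psi\le\phi_2$.

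Then $k:=c-\psi$ takes values in $[0,5\epsilon]$, and $\phi+k\le c$ with equality on $K$. Construct $r$ symmetrically. Adding $r$ changes $f(\cdot,\bar\nu)$ only by a constant, and adding $k$ changes $f(\bar\mu,\cdot)$ only by a constant. Hence $(\bar\mu,\bar\nu)$ is a saddle point of $f+k+r$.
\end{proof}

Let $E:=C(X)\times C(Y)$, and consider its closed subset
\[Z:=\{(k,r)\in E:\ \Delta_{f+k+r}=0\}.\]
For fixed $f$ we refer to $(k,r)$ and to the game $f+k+r$ interchangeably. Call a payoff $g$ \emph{tight} if there are a saddle point $(\mu,\nu)$, compact sets $K\supset\supp\mu$ and $L\supset\supp\nu$, and $t>0$ such that
\begin{equation}\label{tight}
g(x,\nu)\le V_g-td(x,K),\qquad g(\mu,y)\ge V_g+td(y,L)\quad\mbox{for all }x,y.
\end{equation}

\begin{lem}\label{tightlem}
Tight games are dense in $Z$. If \eqref{tight} holds and $g(\mu_n,\nu)\to V_g$, then a subsequence of $\{\mu_n\}$ converges to an element of $P(K)$. The same is true for the second player.
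\end{lem}

\begin{proof}
By Theorem~\ref{vp} and scaling, the games which have a saddle point with compact supports $K,L$ are dense in $Z$. Adding $-td(x,K)+td(y,L)$ makes such a game tight.

For the second claim, \eqref{tight} gives $\int d(x,K)\,d\mu_n\to0$. Moving each point to a nearest point of a fine finite net in $K$, we see that the $\rho$-distance from $\mu_n$ to the compact set $P(K)$ tends to zero.
\end{proof}

\section{Well-posedness of mixed saddle point problems}

We apply the notion used in~\cite{CM,KMZ} to mixed strategies.

\begin{defi}
A payoff $g$ is well-posed if it has a saddle point to which every sequence $(\mu_n,\nu_n)$ with $w_g(\nu_n)-v_g(\mu_n)\to0$ converges weakly.
\end{defi}

For $\delta\ge0$ consider the closed sets
\[M_g(\delta):=\{\mu:v_g(\mu)\ge V_g-\delta\},\qquad M'_g(\delta):=\{\nu:w_g(\nu)\le W_g+\delta\}.\]
By Cantor's intersection theorem, $g$ is well-posed if and only if $\Delta_g=0$ and the diameters of both sets tend to zero as $\delta\downarrow0$. Moreover,
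\begin{equation}\label{incl}
\|g'-g\|_\infty\le\delta/4\ \Longrightarrow\ M_{g'}(\delta/2)\subset M_g(\delta),\quad M'_{g'}(\delta/2)\subset M'_g(\delta).
\end{equation}

Lemma~\ref{tightlem} lets us use the classical argument for generic uniqueness without compactness. That argument rests on Mazur's theorem: a continuous convex function on a separable Banach space has points of G\^ateaux differentiability.

\begin{theo}\label{alternative}
Let $f$ be a payoff. For generic $(k,r)\in E$, the game $f+k+r$ either has no value or is well-posed.
\end{theo}

\begin{proof}
Let $O_n$ be the set of $(k,r)$ such that $\diam M_{f+k+r}(\delta)<1/n$ for some $\delta>0$. It is open by \eqref{incl}. We claim that $Z\subset\overline{O_n}$.

Let $g=f+k+r$ be tight. Then $M_g(0)$ is a nonempty compact subset of $P(K)$. Apply Mazur's theorem to its support function on $C(K)$, and then Tietze's extension theorem. We obtain $\phi\in C(X)$ whose integral attains its maximum over $M_g(0)$ at a single measure $\mu_*$.

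Let $s_j\downarrow0$ and $\mu_j\in M_{g+s_j\phi}(s_j^2)$. Then
\[v_g(\mu_j)+s_j\int\phi\,d\mu_j\ge V_g+s_j\int\phi\,d\mu_*-s_j^2 .\]
Since $v_g(\mu_j)\le V_g$, it follows that $v_g(\mu_j)\to V_g$ and $\int\phi\,d\mu_j\ge\int\phi\,d\mu_*-s_j$. By Lemma~\ref{tightlem} every subsequence of $\{\mu_j\}$ has a cluster point. This point lies in $M_g(0)$, because $v_g$ is upper semicontinuous, so it equals $\mu_*$. Thus $\diam M_{g+s\phi}(s^2)\to0$ as $s\downarrow0$, and $(k+s\phi,r)\in O_n$ for small $s>0$. Tight games are dense in $Z$, so the claim follows.

Hence the sets $O_n\cup(E\setminus Z)$ are open and dense. So are the corresponding sets for the second player. The conclusion holds on the intersection of all of them.
\end{proof}

\begin{theo}\label{equiv}
For a payoff $f$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\omega(f)=0$;
\item[(b)] every closed subgame has a value;
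\item[(c)] for every closed subgame $g=f|_{A\times B}$, the game $g+k+r$ has a saddle point for a dense set of $(k,r)\in C(A)\times C(B)$;
\item[(d)] for every closed subgame $g=f|_{A\times B}$, the game $g+k+r$ is well-posed for generic $(k,r)\in C(A)\times C(B)$.
\end{enumerate}
If $f$ is uniformly continuous, it is enough to require (c) or (d) for $A=X$ and $B=Y$.
\end{theo}

\begin{proof}
Under (a) we have $\omega(g+k+r)=0$ for all $g,k,r$ as in (d). So all these games have a value by Theorem~\ref{minimax}, and Theorem~\ref{alternative} gives (d). Baire's theorem gives (d)$\Rightarrow$(c). If (c) holds for some $g$, then $\Delta_{g+k+r}=0$ for all $k,r$, by continuity. This proves (c)$\Rightarrow$(b). The first formula of Theorem~\ref{minimax} gives (b)$\Rightarrow$(a), and the second gives the last assertion.
\end{proof}

Completeness cannot be dropped. If $X=\mathbb Q$, $Y$ is a point and $f=0$, then a saddle point exists only when $k$ attains its maximum. Such $k$ form a countable union of nowhere dense sets.

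\section{Structure of the generic saddle point}

In this section we work in either of the following settings.
\begin{itemize}
\item[(U)] The payoff $f$ is uniformly continuous, and $E=E_0=C(X)\times C(Y)$.
\item[(S)] $X$ and $Y$ are compact smooth manifolds without boundary, $f$ is of class $C^2$, and $E$ is the closure of $E_0:=C^2(X)\times C^2(Y)$ in the H\"older norm of $C^s$, where $0<s<2$.
\end{itemize}
For $s=1$ the latter space is $C^1(X)\times C^1(Y)$. The set $Z\subset E$ is defined as before. In setting (S) every game has a saddle point, by Theorem~\ref{minimax} and compactness. So $Z=E$, and every game is tight with $K=X$ and $L=Y$.

By \eqref{uc}, all sections of $f$ are within $\epsilon$ of $N$-Lipschitz functions. Hence, for $g=f+k+r$,
\begin{equation}\label{unif}
\nu_n\to\nu\ \Longrightarrow\ g(\cdot,\nu_n)-g(\cdot,\nu)\to0\mbox{ uniformly},
\end{equation}
and likewise for the other player. In setting (S) the same argument applies to the derivatives of $f$, so the convergence holds in $C^2$.

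We say that $f$ has \emph{finite rank} on a rectangle $U\times U'$ if it is a finite sum of products $a(x)b(y)$ there. Put
\[R:=\mbox{the union of all open rectangles of finite rank},\qquad I:=(X\times Y)\setminus\overline R .\]
The sets $R$ and $I$ are open and disjoint, and their union is dense. For a pair of sets $S\subset X$, $T\subset Y$, let $S_I$ and $T_I$ be the projections of $(S\times T)\cap I$ to $X$ and $Y$.

Call a pair $(S,T)$ of nonempty finite sets \emph{regular} if the bordered matrix
\[D(S,T):=\begin{pmatrix}(f(x,y))_{x\in S,\,y\in T}&\mathbf 1\\ \mathbf 1^{\top}&0\end{pmatrix}\]
is square and invertible. This condition comes from the theory of matrix games~\cite{BKS,SS}. Pairs of singletons are regular. We need two facts, of which the first is classical.

\begin{itemize}
\item[(F1)] On a product of finite sets, if $(k,r)$ avoids finitely many hyperplanes, then the supports of every saddle point of $f+k+r$ form a regular pair.
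\end{itemize}
Indeed, if $(S,T)$ is not regular, then $D(S,T)$ has a nonzero left or right null vector. Say it is a left one, $(\sigma,c)$. Then $\sigma\ne0$. For a saddle point with supports $S,T$ the function $f(\cdot,\nu)+k$ is constant on $S$, which forces $\sum_{x\in S}\sigma_xk(x)=c$.

\begin{itemize}
\item[(F2)] If $(S,T)$ is regular, then every nonempty open rectangle in $I$ contains a point $(x,y)$ such that $x\notin S$, $y\notin T$ and $(S\cup\{x\},T\cup\{y\})$ is regular.
\end{itemize}
Indeed, append to $D(S,T)$ a row for $x$ and a column for $y$. The new determinant is
\[\det D(S,T)\,\big(f(x,y)-a(x)D(S,T)^{-1}b(y)\big),\]
where the row $a(x)$ depends only on $x$ and the column $b(y)$ only on $y$. It cannot vanish on the whole rectangle, since $f$ does not have finite rank there. Where it is nonzero, $x\notin S$ and $y\notin T$.

\begin{defi}
A game $g=f+k+r$ with $(k,r)\in E_0$ is simple if it has a saddle point $(\mu,\nu)$ whose supports form a regular pair $(S,T)$ and, for every $\epsilon>0$,
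\begin{equation}\label{strict}
\sup_{d(x,S)\ge\epsilon}g(x,\nu)<V_g<\inf_{d(y,T)\ge\epsilon}g(\mu,y).
\end{equation}
\end{defi}

\begin{lem}\label{stable}
A simple game $g$ is well-posed. Let $\epsilon>0$ be so small that the open balls $B(x,\epsilon)$, $x\in S$, are disjoint. Then there is $\delta>0$ such that every saddle point $(\mu',\nu')$ of every payoff $g'$ with $\|g'-g\|_\infty<\delta$ satisfies
\begin{enumerate}
\item[(a)] $\rho(\mu',\mu)<\epsilon$, and $|\mu'(B(x,\epsilon))-\mu(\{x\})|<\epsilon$ for $x\in S$;
\item[(b)] $g'(x,\nu')\le V_{g'}-\delta$ whenever $d(x,S)\ge\epsilon$.
\end{enumerate}
In particular, the balls cover $\supp\mu'$. The symmetric statements hold for the second player.
\end{lem}

\begin{proof}
Let $v_g(\mu_n)\to V_g$. Then $g(\mu_n,\nu)\to V_g$. By \eqref{strict}, the mass of $\mu_n$ outside any neighbourhood of $S$ tends to zero. So every subsequence has a cluster point $\mu_*\in P(S)$, and $v_g(\mu_*)=V_g$. Both $g(\mu_*,\cdot)$ and $g(\mu,\cdot)$ equal $V_g$ on $T$. Thus $f(\mu_*-\mu,\cdot)$ is constant on $T$, and regularity gives $\mu_*=\mu$. The same argument applies to $\nu$, so $g$ is well-posed.

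A saddle point of $g'$ satisfies $w_g(\nu')-v_g(\mu')\le2\|g'-g\|_\infty$. Hence it tends to $(\mu,\nu)$ as $g'\to g$, which gives (a). By \eqref{unif}, $g'(\cdot,\nu')\to g(\cdot,\nu)$ uniformly. Since $V_{g'}\to V_g$, (b) follows from \eqref{strict}.
\end{proof}

\begin{lem}\label{realize}
Let $(k,r)\in E_0$ and let $(\mu,\nu)$ be a saddle point of $g=f+k+r$. Let $(\mu_n,\nu_n)\to(\mu,\nu)$, where the supports of $\mu_n$ and $\nu_n$ form regular pairs $(S_n,T_n)$ and
\[\min_{S_n}g(\cdot,\nu)\to V_g,\qquad\max_{T_n}g(\mu,\cdot)\to V_g .\]
Then every neighbourhood of $(k,r)$ in $E$ contains, for all large $n$, a simple game with saddle point $(\mu_n,\nu_n)$.
\end{lem}

\begin{proof}
Put $\phi:=g(\cdot,\nu)\le V_g$. For $\eta>0$ take a smooth $\theta:\R\to\R$ with $0\le\theta'\le1$ and $|\theta''|\le2/\eta$, such that $\theta(t)=t$ for $t\le V_g-2\eta$ and $\theta$ is constant for $t\ge V_g-\eta$. Then $\|\theta\circ\phi-\phi\|_\infty\le2\eta$.

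In setting (S), Taylor's formula for the nonnegative $C^2$ function $V_g-\phi$ gives $|\nabla\phi|^2\le C(V_g-\phi)$. So $|\theta''(\phi)|\,|\nabla\phi|^2\le4C$, and $\theta\circ\phi-\phi$ stays bounded in $C^2$ as $\eta\to0$. By interpolation it tends to zero in $C^s$.

In both settings we can therefore fix $\eta$ so that $\theta\circ\phi-\phi$ is as small in norm as we wish. For large $n$ the function $\theta\circ\phi$ attains its maximum at all points of $S_n$, and $\phi-g(\cdot,\nu_n)$ is small by \eqref{unif}. Let $h\ge0$ be a function of small norm, smooth in setting (S), which vanishes on $S_n$ and is bounded away from zero outside each neighbourhood of $S_n$. Put
\[k':=k+\theta\circ\phi-g(\cdot,\nu_n)-h,\]
and define $r'$ symmetrically. For $g':=f+k'+r'$, the function $g'(\cdot,\nu_n)$ differs from $\theta\circ\phi-h$ by a constant. Together with the symmetric fact for $g'(\mu_n,\cdot)$, this shows that $g'$ is simple with saddle point $(\mu_n,\nu_n)$.
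\end{proof}

\begin{lem}\label{dense}
Let $N\ge1$ be an integer. The simple games for which $S\times T\subset R\cup I$, and for which all atoms at points of $S_I$ and $T_I$ have mass less than $1/N$, are dense in $Z$.
\end{lem}

\begin{proof}
We first ignore the condition on the masses. By Lemma~\ref{tightlem}, or by density of $E_0$ in setting (S), it suffices to approximate a tight game $g$ from $E_0$. Let $\mu,\nu,K,L$ be as in \eqref{tight}. There is a separable set $X'\supset K$ such that
\begin{equation}\label{sep}
w_g(\lambda)=\sup_{x\in X'}g(x,\lambda)\quad\mbox{for all }\lambda\in P(L).
\end{equation}
To see this, add to $K$ maximizing sequences for a countable dense set of $\lambda$ and use \eqref{unif}. Choose $Y'\supset L$ symmetrically.

Take finite sets $X_n\subset X$ and $Y_n\subset Y$ with $d(x,X_n)\to0$ for $x\in X'$ and $d(y,Y_n)\to0$ for $y\in Y'$. The set $R\cup I$ is open and dense, so after moving their points slightly we have $X_n\times Y_n\subset R\cup I$. By (F1), we can perturb $g|_{X_n\times Y_n}$ by functions of $x$ and of $y$, each bounded by $1/n$, to get a matrix game which has a saddle point $(\mu_n,\nu_n)$ with regular supports $(S_n,T_n)$. With $c_n:=g(\mu_n,\nu_n)$ we have
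\begin{equation}\label{fin}
g(\cdot,\nu_n)\le c_n+2/n\mbox{ on }X_n,\qquad g(\cdot,\nu_n)\ge c_n-2/n\mbox{ on }S_n,
\end{equation}
and symmetric inequalities for $g(\mu_n,\cdot)$. Pass to a subsequence with $c_n\to c$. The sections of $g$ are equicontinuous at every point, so
\begin{equation}\label{lims}
\limsup_ng(x,\nu_n)\le c\le\liminf_ng(\mu_n,y)\quad\mbox{for }x\in X',\ y\in Y'.
\end{equation}
Integrating with respect to $\mu$ and $\nu$, Fatou's lemma gives
\[\limsup_ng(\mu,\nu_n)\le c\le\liminf_ng(\mu_n,\nu).\]
But $g(\mu_n,\nu)\le V_g\le g(\mu,\nu_n)$. Hence $c=V_g$ and both sequences tend to $V_g$. By Lemma~\ref{tightlem} we may assume that $\mu_n\to\mu_*\in P(K)$ and $\nu_n\to\nu_*\in P(L)$. By \eqref{sep} and \eqref{lims}, $w_g(\nu_*)\le V_g\le v_g(\mu_*)$. So $(\mu_*,\nu_*)$ is a saddle point of $g$. By \eqref{fin} and \eqref{unif}, Lemma~\ref{realize} applies to it and gives the required approximation.

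\smallskip

Now let $g$ be simple with $S\times T\subset R\cup I$, and let $\eta>0$. For each $(x,y)\in(S\times T)\cap I$ apply (F2) $N$ times. This adds $N$ points within $\eta$ of $x$ and $N$ points within $\eta$ of $y$, which we call copies of $x$ and of $y$. The resulting pair $(S',T')$ is regular. Divide the mass of each original point equally between that point and all its copies.

For small $\eta$ we have $S'\times T'\subset R\cup I$, and a point of $S'\times T'$ lies in $I$ exactly when the corresponding point of $S\times T$ does. So all new atoms in $S'_I$ and $T'_I$ have mass at most $1/(N+1)$. Let $\eta\to0$ and apply Lemma~\ref{realize} again.
\end{proof}

By a Cantor set we mean a set homeomorphic to the middle thirds set.

\begin{theo}\label{structure}
Assume (U) or (S), and let $\omega(f)=0$, which is automatic if $X$ or $Y$ is compact. Then for generic $(k,r)\in E$ the game $f+k+r$ is well-posed, and its saddle point $(\mu,\nu)$, with supports $S$ and $T$, has the following properties:
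\begin{enumerate}
\item[(a)] $S$ and $T$ are compact and have Hausdorff dimension zero;
\item[(b)] $S_I$ and $T_I$ are both empty or are both Cantor sets, and they contain no atoms of $\mu$ and $\nu$, respectively;
\item[(c)] $S\setminus S_I$ and $T\setminus T_I$ are finite.
\end{enumerate}
\end{theo}

\begin{proof}
By Theorem~\ref{minimax}, $Z=E$. Fix $N$, and let $g^0$ be a game as in Lemma~\ref{dense}, with supports $S^0,T^0$. Choose $\epsilon\in(0,1/N)$, smaller than all atoms of its saddle point, such that
\begin{itemize}
\item the $\epsilon$-balls centred in $S^0$ are disjoint, and so are those centred in $T^0$;
\item each product of two such balls lies in $I$ or is a rectangle of finite rank;
\item $|S^0|\,\epsilon^{1/N}<1/N$.
\end{itemize}
Take $\delta$ from Lemma~\ref{stable} for both players. Since $g^0$ is well-posed, \eqref{incl} lets us decrease $\delta$ so that $M_g(\delta)$ and $M'_g(\delta)$ have diameter less than $1/N$ whenever $\|g-g^0\|_\infty<\delta$. Let $G_N\subset E$ be the union of these uniform $\delta$-neighbourhoods over all such $g^0$. It is open and dense.

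Let $g\in\bigcap_NG_N$. Then $g$ is well-posed. Let $(\mu,\nu)$ be its saddle point, with supports $S,T$. For each $N$ take a game $g^0$ whose neighbourhood contains $g$. By Lemma~\ref{stable}, the balls centred in $S^0$ cover $S$ and each of them meets $S$. The same holds for $T$. By symmetry we consider only $S$.

The closed set $S$ is totally bounded, hence compact. For $t>0$ and $N\ge1/t$ we have $|S^0|\epsilon^t<1/N$, so the $t$-dimensional Hausdorff measure of $S$ is zero. This proves (a).

The set $S_I$ is exactly the part of $S$ lying in the balls centred in $S^0_I$. So it is open and closed in $S$, and its points have mass less than $2/N$. As $N$ is arbitrary, $S_I$ contains no atom. An isolated point of the support would be an atom, so $S_I$ has no isolated points. By (a) it is compact and totally disconnected. Thus it is empty or a Cantor set. By definition it is empty exactly when $T_I$ is. This proves (b).

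For (c), fix $N$ and let $B$ be one of the balls centred in $S^0\setminus S^0_I$. The constants and the functions $g(\cdot,y)|_B$ with $d(y,T^0)<\epsilon$ span a finite-dimensional space. Suppose that $S\cap B$ is infinite. Then $L^\infty(\mu|_B)$ is infinite-dimensional, so some signed measure $\sigma\ne0$ with bounded density with respect to $\mu|_B$ annihilates that space. For small $t>0$ we have $\mu+t\sigma\in P(X)$. If $d(y,T^0)<\epsilon$, then $g(\mu+t\sigma,y)=g(\mu,y)\ge V_g$. For all other $y$, Lemma~\ref{stable} gives $g(\mu,y)\ge V_g+\delta$. Since $g$ is bounded, $\mu+t\sigma$ is optimal for small $t$. This contradicts well-posedness.
\end{proof}

Let $P_c(X)$ be the set of compactly supported measures in $P(X)$. We metrize it by the sum of $\rho$ and the Hausdorff distance between the supports.

\begin{theo}\label{universal}
Under the assumptions of Theorem~\ref{structure}:
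\begin{enumerate}
\item[(a)] the generic saddle point has finite supports if and only if $R$ is dense in $X\times Y$;
\item[(b)] the generic saddle point consists of atomless measures supported on Cantor sets if and only if $R=\emptyset$;
\item[(c)] if $R=\emptyset$ and $\mathcal G$ is any residual subset of $P_c(X)\times P_c(Y)$, then the saddle point of $f+k+r$ belongs to $\mathcal G$ for generic $(k,r)\in E$.
\end{enumerate}
\end{theo}

\begin{proof}
Sufficiency in (a) and (b) is contained in Theorem~\ref{structure}. For necessity take any $(x_0,y_0)$, and choose $h$ and $h'$ as in the proof of Lemma~\ref{realize} for the sets $\{x_0\}$ and $\{y_0\}$. The game
\begin{equation}\label{pure}
f(x,y)-f(x,y_0)-f(x_0,y)-h(x)+h'(y)
\end{equation}
is simple with supports $\{x_0\}$ and $\{y_0\}$. If $(x_0,y_0)\in I$, then by Lemma~\ref{stable} all nearby games have $S\times T\subset I$, so the generic ones among them have infinite supports. If $(x_0,y_0)\in R$, then all nearby games have $S\times T\subset R$, so the generic ones have finite supports.

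\smallskip

For (c) we may assume that $\mathcal G$ is open and dense. Every element of $P_c(X)\times P_c(Y)$ is a limit of pairs $(\sum_{i=1}^na_i\delta_{x_i},\sum_{i=1}^nb_i\delta_{y_i})$ with positive weights, where points may repeat. By (F2) we can move the points $(x_i,y_i)$ slightly, one after another, so that the supports become a regular pair. Hence the saddle point of any simple game is a limit of elements of $\mathcal G$ with regular supports.

By Lemmas~\ref{realize} and~\ref{dense}, the simple games with saddle point in $\mathcal G$ are dense in $E$. By Lemma~\ref{stable}, each of them has a neighbourhood in which all compactly supported saddle points lie in $\mathcal G$. It remains to use Theorem~\ref{structure}(a).
\end{proof}

\begin{theo}\label{analytic}
Let $f$ be real analytic in a neighbourhood of $[0,1]^2$, and suppose that it does not have finite rank on $[0,1]^2$, as is the case for $e^{xy}$. Then for generic $(k,r)\in C[0,1]\times C[0,1]$ each player in the game $f+k+r$ has a unique optimal strategy. It is atomless, and its support is a Cantor set of Hausdorff dimension zero.
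\end{theo}

\begin{proof}
Suppose that $f$ has finite rank on a nonempty open rectangle. Then for some $n$ the analytic function $\det(f(x_i,y_j))_{i,j\le n}$ vanishes on an open subset of $[0,1]^{2n}$, hence everywhere. So $f$ has finite rank on the square, contrary to the assumption. Thus $R=\emptyset$ and Theorem~\ref{structure} applies.
\end{proof}

We end by showing that the assumptions of this section are needed.

\begin{rem}\rm
The bound $s<2$ in (S) is sharp. In \eqref{pure} choose $h$ and $h'$ with positive definite Hessians at $x_0$ and $y_0$. The Hessian of the game at $(x_0,y_0)$ is then negative definite in $x$ and positive definite in $y$, hence invertible. By the implicit function theorem, every $C^2$-close game has a critical point near $(x_0,y_0)$. Local concavity in $x$, local convexity in $y$ and \eqref{strict} show that this point is a pure saddle point. So pure saddle points occur on a nonempty open subset of $C^2(X)\times C^2(Y)$, even when $R=\emptyset$.
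\end{rem}

\begin{rem}\rm
Uniform continuity in (U) cannot be replaced by continuity. Let $X=[0,1]$. Let $Y$ be the set of continuous functions $y:X\to[0,1]$ with integral $1/2$, with the discrete metric, and let $f(x,y):=y(x)$. Then $\omega(f)=0$ and $I=\emptyset$. Lebesgue measure has $v_f=1/2$, while every singular measure has $v_f=0$. Hence no singular measure is optimal for the first player when $\|k\|_\infty+\|r\|_\infty<1/4$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Bog} V. I. Bogachev, \emph{Measure Theory}, Vol. II, Springer, 2007.

\bibitem{BKS} H. F. Bohnenblust, S. Karlin, L. S. Shapley, Solutions of discrete, two-person games, in: \emph{Contributions to the Theory of Games I}, Princeton Univ. Press, 1950.

\bibitem{CM} E. Cavazzuti, J. Morgan, Well-posed saddle point problems, in: \emph{Optimization: Theory and Algorithms}, Marcel Dekker, 1983.

\bibitem{CKR} M. M. \v Coban, P. S. Kenderov, J. P. Revalski, Generic well-posedness of optimization problems in topological spaces, \emph{Mathematika} 36 (1989), 301--324.

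\bibitem{DGP} C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou, The complexity of computing a Nash equilibrium, \emph{SIAM J. Comput.} 39 (2009), 195--259.

\bibitem{DGZ} R. Deville, G. Godefroy, V. Zizler, A smooth variational principle with applications to Hamilton--Jacobi equations in infinite dimensions, \emph{J. Funct. Anal.} 111 (1993), 197--212.

\bibitem{DKS} M. Dresher, S. Karlin, L. S. Shapley, Polynomial games, in: \emph{Contributions to the Theory of Games I}, Princeton Univ. Press, 1950.

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.

\bibitem{GKR} D. Gaumont, D. Kamburova, J. P. Revalski, Generic variational principles for supinf problems with constraints, arXiv:2609.28289, 2026.

\bibitem{Gross} O. Gross, A rational payoff characterization of the Cantor distribution, Report D-1349, RAND Corporation, 1952.

\bibitem{HLM} S. Hanneke, R. Livni, S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, in: \emph{Conference on Learning Theory}, 2021.

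\bibitem{Holzman} R. Holzman, The minimax property in infinite two-person win-lose games, arXiv preprint, 2023.

\bibitem{KMZ} D. Kamburova, R. Marinov, N. Zlateva, Saddle points in completely regular topological spaces, arXiv preprint, June 2023.

\bibitem{KL} P. S. Kenderov, R. E. Lucchetti, Generic well-posedness of supinf problems, \emph{Bull. Austral. Math. Soc.} 54 (1996), 5--25.

\bibitem{Mertens} J.-F. Mertens, The minmax theorem for u.s.c.--l.s.c. payoff functions, \emph{Internat. J. Game Theory} 15 (1986), 237--250.

\bibitem{SS} L. S. Shapley, R. N. Snow, Basic solutions of discrete games, in: \emph{Contributions to the Theory of Games I}, Princeton Univ. Press, 1950.

\bibitem{Simons} S. Simons, Maximinimax, minimax, and antiminimax theorems and a result of R. C. James, \emph{Pacific J. Math.} 40 (1972), 709--718.

\bibitem{SOP} N. D. Stein, A. Ozdaglar, P. A. Parrilo, Separable and low-rank continuous games, \emph{Internat. J. Game Theory} 37 (2008), 475--504.

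\bibitem{Wald} A. Wald, Generalization of a theorem by v. Neumann concerning zero sum two person games, \emph{Ann. of Math.} 46 (1945), 281--286.

\bibitem{Young} N. J. Young, On Pt\'ak's double-limit theorems, \emph{Proc. Edinburgh Math. Soc.} 17 (1971), 193--200.

\end{thebibliography}

\end{document}
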